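# Strong Realizations of Conditional Independence of Multivariate Gaussian Random Variables: Purification and Wyner's Common Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random variable (RV) that makes a tuple $(X_1,X_2)$ conditionally independent is a *weak realization*. It is *strong* if it is a function of the tuple. Consider a Gaussian tuple with no identical part and with $n\ge1$ canonical correlation coefficients $d_j\in(0,1)$. Its Gaussian weak realizations of finite information, including the one that attains Wyner's common information, are never strong. We ask whether nonlinear strong realizations can reproduce them.

(1) If both private parts of the canonical variable form are present, every finite-information weak realization of the correlated parts is reproduced exactly. The least information that a strong realization carries about the correlated parts is then $\frac12\sum_j\ln\frac{1+d_j}{1-d_j}$. If either private part is absent, it is infinite. The construction applies to any finite number of sources, each equipped with an independent atomless RV.

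(2) If both private parts are absent, every weak realization is still a limit of $C^\infty$ strong realizations with values in $\mathbb R^{n+1}$, in the sense that the random conditional laws converge in distribution. This fails for $C^\infty$ functions with values in $\mathbb R^n$, and for real-analytic functions with values in any $\mathbb R^k$. Those classes approach a minimal Gaussian realization only if it is already strong.

## I. Introduction, Main Concepts, Literature, Main Results

Many problems of multi-user information theory turn on an auxiliary RV $W$ given which two sources are independent. Wyner's common information [3] and the Gray and Wyner network [4] are the standard examples. For Gaussian sources, Charalambous and van Schuppen [1] treat these problems by means of the canonical variable form and a parametrization of the Gaussian choices of $W$. Their optimal $W$ is not determined by the sources. It contains outside noise.

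In this paper we ask whether that noise is necessary. Can a function of the sources make them *exactly* conditionally independent, and reveal about them only what $W$ reveals?

Among linear functions the answer is no. Among nonlinear functions it depends on the private parts of the canonical variable form, which play no role in the formulas of [1].

Section I-A introduces the concepts, and Sections I-B and I-C review earlier work. The theorems are stated in Section II and proved in Section III.

### A. Three Concepts of Realization Theory

*Notation.* All RVs take values in standard Borel spaces, and $G(0,Q)$ is the centred Gaussian law with covariance $Q$.

The *first concept is the canonical variable form* [5], [1]. Throughout, a Gaussian tuple is taken in this form, with no identical part:
$$X_i=(X_{i2},X_{i3}),\qquad X_{12},X_{22}\in G(0,I_n),\qquad \mathbf E[X_{12}X_{22}^T]=D=\mathrm{Diag}(d_1,\dots,d_n). \tag{1}$$
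Here $n\ge1$ and $1>d_1\ge\dots\ge d_n>0$. The RVs $X_{12},X_{22}$ are the *correlated parts*. The *private parts* $X_{i3}\in G(0,I_{p_{i3}})$, $p_{i3}\ge0$, are independent of each other and of the correlated parts. Put
$$C=D(I_n-D^2)^{-1}=(D^{-1}-D)^{-1}.$$

The *second concept is the distinction between weak and strong realizations* [2]. A *weak realization* of a tuple $(X_1,X_2)$ is an RV $W$, possibly on an enlarged probability space, with $\mathbf P_{X_1,X_2|W}=\mathbf P_{X_1|W}\otimes\mathbf P_{X_2|W}$. It is *strong* if $W=f(X_1,X_2)$ for a measurable $f$. We call it $C^\infty$, analytic or linear if $f$ is so on the whole Euclidean space.

Up to a change of basis, the minimal Gaussian weak realizations of $(X_{12},X_{22})$ are given by [2, Theorem 4.2], [1, Theorem 3.1]:
$$W\in G(0,Q_W),\quad \mathbf E[X_{12}W^T]=D^{1/2},\quad \mathbf E[X_{22}W^T]=D^{1/2}Q_W,\quad D\le Q_W\le D^{-1}. \tag{2}$$
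The covariance of $W$ given $(X_{12},X_{22})$ is, by (A2) below,
$$R(Q_W)=(D^{-1}-Q_W)\,C\,(Q_W-D). \tag{3}$$
Thus $W$ is strong if and only if $R(Q_W)=0$. On the other hand, $I(X_{12},X_{22};W)$ is finite if and only if $R(Q_W)>0$, that is, $D<Q_W<D^{-1}$.

The infimum of this information over all weak realizations, Gaussian or not, is Wyner's common information. It is attained at $Q_W=I_n$, and [6], [1, Theorem 2.2]
$$C_W(X_1,X_2)=\frac12\sum_{j=1}^n\ln\frac{1+d_j}{1-d_j}. \tag{4}$$

The *third concept is the mixing law*, which records what a realization reveals. Let $X=(X_1,X_2)$ take values in $\mathbb R^{p_1}\times\mathbb R^{p_2}$. Let $\mathbb M$ be the Polish space of product probability measures on this space, with the Prokhorov metric. The mixing law $\pi_W$ of a weak realization $W$ is the law of the random element $\mathbf P_{X|W}$ of $\mathbb M$. The mixing laws form the set
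$$\mathcal R=\Big\{\pi \text{ a probability measure on }\mathbb M\ \Big|\ \int\theta\,\pi(d\theta)=\mathbf P_X\Big\}.$$
It is closed under weak convergence, and hence Polish. A *limit of realizations* always means a weak limit of their mixing laws.

### B. Strong Realizations

Van Putten and van Schuppen [2] classify the strong realizations of a Gaussian tuple that are generated by jointly Gaussian RVs. The Hilbert space counterpart is the theory of splitting subspaces [7]. The problem for general $\sigma$-algebras is discussed in [8], and its finite case in [9].

Classical purification theorems replace a randomized choice by a function of atomless signals, while preserving prescribed integrals or conditional expectations [14], [15], [16]. They do not require the signals to be independent given the new choice. That requirement is the main difficulty here. Generating the noise in (2) from $X_{13}$, for example, makes $X_{13}$ and $X_{22}$ dependent given $W$.

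Mayer [17, Section 8] gives an example showing that, for continuous RVs, rectangular level sets do not characterize conditional independence as they do in the finite case.

### C. Common Information and Functions of the Sources

For finite alphabets, $C_W$ is the least rate of a function of long blocks given which the conditional mutual information *per letter* tends to zero [3], [10, Theorem 2]. Tyagi [10] shows that the rate can be strictly larger if the function must be generated by interactive communication.

The discrete common variables for Gaussian sources studied by Li and El Gamal [11] and by Yu [12] give exact conditional independence, but are weak realizations. Li, Hanna, Diggavi and Fragouli [13] require the continuous part of the common variable to be a function of the sources from a given class. They allow an additional unrestricted RV of finite entropy, and solve the Gaussian problem for linear functions.

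Our results concern a single letter and exact conditional independence, with no additional RV. We know of no earlier result that reproduces the noisy realizations (2), exactly or in the limit, under these requirements.

## II. Main Results

The contributions of the paper are:

(1) an exact purification theorem, and the resulting formula for the common information of strong realizations;

(2) a density theorem for smooth strong realizations, with the least possible dimension in the Gaussian case.

The first theorem does not need Gaussian sources.

**Theorem 2.1.** Let $A=(A_1,\dots,A_M)$ have conditionally independent components given an RV $W$, with $I(A;W)<\infty$. Let $U_1,\dots,U_M$ have atomless laws, and let $A,U_1,\dots,U_M$ be independent. Then there is a measurable function $S=(\tilde W,\Xi)$ of $(A,U_1,\dots,U_M)$ such that:

(a) $(A,\tilde W)$ has the law of $(A,W)$, and $\Xi$ is independent of $(A,\tilde W)$;

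(b) $(A_1,U_1),\dots,(A_M,U_M)$ are conditionally independent given $S$.

In particular $\mathbf P_{A|S}=\mathbf P_{A|\tilde W}$ and $I(A;S)=I(A;W)$.

The theorem is false for finite-valued $U_i$. Take two dependent bits whose joint law has full support. By (b), each level set of $S$ is a rectangle. Hence $\mathbf P_{A|S=s}$ has the form $\mathbf P_A(a_1,a_2)u(a_1)v(a_2)$, and this is a product measure only if one of the bits is determined. The same obstruction arises for interactive communication [10, Lemma 8].

For the Gaussian tuple (1), define the *strong common information*
$$C_S(X_1,X_2)=\inf\big\{I(X_{12},X_{22};S)\ \big|\ S\text{ is a strong realization of }(X_1,X_2)\big\}.$$

**Theorem 2.2.** Consider the Gaussian tuple (1).

(a) Suppose $p_{13}\ge1$ and $p_{23}\ge1$. Let $W$ be a weak realization of $(X_{12},X_{22})$ of finite information, for example (2) with $D<Q_W<D^{-1}$. Then there is a strong realization $S$ of $(X_1,X_2)$ such that $\mathbf P_{X_{12},X_{22}|S}$ has the same distribution as $\mathbf P_{X_{12},X_{22}|W}$.

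(b) The infimum defining $C_S$ is attained, and
$$C_S(X_1,X_2)=\begin{cases}\dfrac12\displaystyle\sum_{j=1}^n\ln\frac{1+d_j}{1-d_j},& p_{13}\ge1\text{ and }p_{23}\ge1,\\[2mm] +\infty,& p_{13}=0\text{ or }p_{23}=0.\end{cases}$$

Only information about the correlated parts is counted in $C_S$. The realization constructed in (a) carries infinite information about the private parts.

Without private parts, exact reproduction of a finite-information realization is therefore impossible. Approximation remains possible.

**Theorem 2.3.** Let $(X_1,X_2)$ have a Lebesgue density on $\mathbb R^{p_1}\times\mathbb R^{p_2}$, where $1\le p_1\le p_2$.

(a) The mixing laws of strong realizations form a dense $G_\delta$ subset of $\mathcal R$.

(b) The mixing laws of $C^\infty$ strong realizations with values in $\mathbb R^{p_1+1}$ are dense in $\mathcal R$.

For Gaussian tuples, the dimension in (b) cannot be lowered, and $C^\infty$ cannot be replaced by analytic.

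**Theorem 2.4.** Consider (1) with $p_{13}=p_{23}=0$, and let $W$ be given by (2). The following are equivalent.

(a) $R(Q_W)=0$, that is, $W$ is itself a linear strong realization.

(b) $W$ is a limit of $C^\infty$ strong realizations with values in $\mathbb R^k$, $k\le n$.

(c) $W$ is a limit of real-analytic strong realizations, of arbitrary finite dimensions.

Consequently, $n+1$ is the least dimension in which $C^\infty$ strong realizations are dense in $\mathcal R$.

The next proposition expresses the density theorem in terms of information at a finite resolution.

**Proposition 2.5.** Consider (1) with $p_{13}=p_{23}=0$. For $t>0$ let $X^t$ be $X=(X_1,X_2)$ plus independent $G(0,tI_{2n})$ noise. Then, over $C^\infty$ strong realizations $f$ with values in $\mathbb R^{n+1}$,
$$\inf_f I\big(X^t;f(X)\big)=\frac12\sum_{j=1}^n\ln\frac{1+t+d_j}{1+t-d_j}. \tag{5}$$
This tends to $C_W(X_1,X_2)$ as $t\downarrow0$. In contrast, every linear strong realization satisfies $I(X^t;f(X))\ge\frac n2\ln\big(1+(1-d_1)/t\big)$.

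## III. Proofs of Main Theorems

### A. Preliminary Facts and Lemmas

(A1) Suppose $X_1,X_2$ are independent given $W$. Condition on an event of positive probability that is the intersection of an event of $X_1$, an event of $X_2$ and an event of $W$. This only restricts and renormalizes the two conditional factors, so conditional independence is preserved.

(A2) For the realization (2), put
$$T_1=(D^{-1}-Q_W)CD^{1/2},\qquad T_2=(Q_W-D)CD^{-1/2}.$$
These solve the normal equations $T_1+T_2D=D^{1/2}$ and $T_1D+T_2=Q_WD^{1/2}$. Hence $W=T_1X_{12}+T_2X_{22}+W_0$, where $W_0$ is independent of $(X_{12},X_{22})$ and has covariance
$$Q_W-T_1D^{1/2}-T_2D^{1/2}Q_W=R(Q_W)=T_1C^{-1}T_2^T. \tag{6}$$

Put $B=C^{1/2}(Q_W-D)C^{1/2}$. Then $0\le B\le I_n$ and $R(Q_W)=C^{-1/2}(I_n-B)BC^{-1/2}$. The covariances of $X_{12}$ and $X_{22}$ given $W$ are
$$I_n-D^{1/2}Q_W^{-1}D^{1/2}\quad\text{and}\quad I_n-D^{1/2}Q_WD^{1/2}.$$
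Their ranks are those of $B$ and $I_n-B$. If $R(Q_W)\ne0$, then $B$ has an eigenvalue in $(0,1)$, so these ranks add up to more than $n$.

(A3) Given $\pi\in\mathcal R$, draw $\Theta\sim\pi$ and then $X\sim\Theta$. Then $\Theta$ is a weak realization with mixing law $\pi$. For any weak realization $W$ with this mixing law, $(\mathbf P_{X|W},X)$ has the law of $(\Theta,X)$. Hence $\pi$ is the mixing law of a strong realization if and only if $\Theta$ is almost surely (a.s.) a function of $X$.

The first lemma is a form of a theorem of Maurer and Rhodes [18]. Its commutator argument is familiar from Barrington [19].

**Lemma 3.1.** Let $\mathbb G$ be an alternating group on at least five letters, and let $\mathbb K$ be a finite set. There is an $L\ge1$ such that every $\phi:\mathbb K^M\to\mathbb G$ can be written as
$$\phi(k_1,\dots,k_M)=g_1(k_{i(1)})\,g_2(k_{i(2)})\cdots g_{LM}(k_{i(LM)}),$$
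where $g_l:\mathbb K\to\mathbb G$ and $i(l)\equiv l \pmod M$.

**Proof.** Finite pointwise products of functions of one coordinate form a group $\mathcal G$. Fix $k^0\in\mathbb K^M$. Let $\delta_j^g$ equal $g$ when the first $j$ coordinates agree with those of $k^0$, and the identity otherwise. Clearly $\delta_1^g\in\mathcal G$.

Consider the function that equals $g'$ when $k_{j+1}=k^0_{j+1}$, and the identity otherwise. The commutator of $\delta_j^g$ with this function is $\delta_{j+1}^{[g,g']}$. Commutators generate $\mathbb G$, so by induction $\delta_M^g\in\mathcal G$ for all $g$ and $k^0$. Thus $\mathcal G$ contains every $\phi$. Inserting identity factors gives the cyclic order and a common length. ∎

The next lemma is the central step. It writes information about a realization into new RVs, each computed from one source and the enlarged realization. The new RVs are nevertheless exactly independent of the sources and of each other. Step 1 adapts the pseudo-marginal device of Monte Carlo methods [21], and Step 3 is Kilian's randomization [20].

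**Lemma 3.2.** Let the components of $A=(A_1,\dots,A_M)$ be independent given $S$, with $\mathbf P_{A_i,S}\ll\mathbf P_{A_i}\otimes\mathbf P_S$ for each $i$. Let $J=J(S)$ be finite-valued, and let $\varepsilon>0$. There are an RV $\Xi$, independent of all RVs already present, and RVs $V_i=v_i(A_i,S,\Xi)$ such that:

(a) $A,V_1,\dots,V_M$ are independent, and each $V_i$ is uniform on a finite set with at least two elements;

(b) some function $\hat J$ of $(A,V_1,\dots,V_M)$ satisfies $\mathbf P(\hat J\ne J)<\varepsilon$.

**Proof.** Label the values of $J$ by consecutive integers. Let $\alpha_i(s,a_i)$ be a finite density of $\mathbf P_{A_i,S}$ with respect to the product of its marginals. Then $\mathbf P_A$ has density
$$\varrho(a)=\int\prod_i\alpha_i(s,a_i)\,\mathbf P_S(ds)$$
with respect to $\bigotimes_i\mathbf P_{A_i}$, and $0<\varrho(A)<\infty$ a.s. All fresh independent RVs introduced below are collected in $\Xi$.

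*Step 1: a posterior computed from local counts.* Fix $N$, and let $\iota$ be uniform on $\{1,\dots,N\}$. Form a list $\Lambda=(\Lambda_1,\dots,\Lambda_N)$ with $\Lambda_\iota=S$ and with fresh independent copies of $S$ in the other positions.

Using fresh uniform RVs, generate conditionally independent counts
$$K_{il}=\mathrm{Poisson}\big(\alpha_i(\Lambda_l,A_i)\big)+\mathbf 1\{l=\iota\}.$$
Thus $K_i=(K_{il})_{l\le N}$ is a function of $(A_i,S,\Xi)$.

Write $P_\alpha$ for the Poisson mass function with mean $\alpha$. It satisfies $\alpha P_\alpha(k-1)=kP_\alpha(k)$. Therefore the joint density of $(\iota,\Lambda,A,K)$ at $(l,s,a,k)$ is
$$\frac1N\Big(\prod_i k_{il}\Big)\prod_{i,l'}P_{\alpha_i(s_{l'},a_i)}(k_{il'}),$$
with respect to $\mathbf P_S^{\otimes N}\otimes\bigotimes_i\mathbf P_{A_i}$ and counting measures. Only the first product depends on $l$. Put $\omega_l=\prod_iK_{il}$ and $\mathcal H=\sigma(\Lambda,A,K)$. Then
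$$\hat P_j:=\mathbf P(J=j\mid\mathcal H)=\frac{\sum_l\omega_l\mathbf 1\{J(\Lambda_l)=j\}}{\sum_l\omega_l}. \tag{7}$$
In particular, $\hat P$ is a function of $(\Lambda,K)$ alone.

Given $(A,S,\iota)$, the terms of the numerator with $l\ne\iota$ are i.i.d. with mean $\varrho(A)\mathbf P(J=j|A)$. The remaining term is finite, and its law does not depend on $N$. By the law of large numbers,
$$\hat P_j-\mathbf P(J=j|A)\to0\quad\text{in probability as }N\to\infty. \tag{8}$$

*Step 2: an exactly uniform RV.* Choose $\kappa$ so that $E=\{\max_{i,l}K_{il}\le\kappa\}$ has probability at least $1-1/N$. Let $\tau$ be uniform on $(0,1)$, and set
$$Y=\sum_{j<J}\hat P_j+\tau\hat P_J\ \text{ on }E,\qquad Y=\tau\ \text{ off }E.$$
Since $E\in\mathcal H$, (7) shows that $Y$ is uniform and independent of $\mathcal H$, and hence of $A$.

Choose $\mathbb G$ as in Lemma 3.1 with $|\mathbb G|\ge N$, and enumerate its elements as $1,\dots,|\mathbb G|$. Then $\gamma=\lceil|\mathbb G|Y\rceil$ is uniform on $\mathbb G$ and independent of $A$.

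Let $\bar K_i$ be $K_i$ truncated entrywise at $\kappa+1$. Then $\gamma=\phi(\bar K_1,\dots,\bar K_M)$ a.s., where $\phi$ is a random function on a fixed finite set, determined by $(\Lambda,\iota,\tau)$. Thus $\phi$ is determined by $(S,\Xi)$.

*Step 3: masking.* Fix a factorization from Lemma 3.1 for each possible $\phi$. It gives $\gamma=g_1\cdots g_{LM}$, where $g_l$ is a function of $(A_{i(l)},S,\Xi)$.

Let $r_1,\dots,r_{LM-1}$ be fresh uniform elements of $\mathbb G$, and let $r_0=r_{LM}$ be the identity. Put
$$\tilde g_l=r_{l-1}^{-1}g_lr_l,\qquad V_i=(\tilde g_l)_{l:\,i(l)=i}.$$
Given $(A,g_1,\dots,g_{LM})$, the sequence $(\tilde g_l)$ is uniform among all sequences with product $\gamma$. Since $\gamma$ is uniform and independent of $A$, this sequence is uniform on $\mathbb G^{LM}$ and independent of $A$. This proves (a).

*Step 4: decoding.* The $V_i$ determine $\gamma$. Partition $(0,1]$ into consecutive intervals of lengths $\mathbf P(J=j|A)$, and let $\hat J$ label the interval that contains $\gamma/|\mathbb G|$. By (8),
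$$\frac{\gamma}{|\mathbb G|}-\Big(\sum_{j<J}\mathbf P(J=j|A)+\tau\,\mathbf P(J=j|A)\big|_{j=J}\Big)\to0$$
in probability. The expression in parentheses lies a.s. in the interior of the interval labelled $J$, and its joint law with $(A,J)$ does not depend on $N$. Hence (b) holds for large $N$. ∎

The next two lemmas serve Theorem 2.4. There we replace $(X_1,X_2)$ by $Z=(X_1,CX_2)$, which changes none of the assertions. The density of $Z$ is
$$\rho(x,y)=\rho_1(x)\rho_2(y)e^{x\cdot y},\qquad x,y\in\mathbb R^n,$$
with $\rho_1,\rho_2$ smooth and positive.

Level sets that are products are familiar from Abelson's communication bounds [23]. Here the conditional law on a level set also involves a Jacobian, which must be tracked.

**Lemma 3.3.** Let $f$ be a $C^\infty$ strong realization of $Z$. Let $\bar x_1,\dots,\bar x_m$ be distinct, let $\bar y_1,\dots,\bar y_m$ be distinct, and suppose $f(\bar x_i,\bar y_j)=w_0$ for all $i,j$. Suppose that, near every $(\bar x_i,\bar y_j)$, $f$ is a submersion into one and the same $r$-dimensional submanifold. Identify that submanifold near $w_0$ with an open subset of $\mathbb R^r$.

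Then there are integers $a,b$ with $a+b=2n-r$, orthogonal coordinates $(s,\xi)\in\mathbb R^a\times\mathbb R^{n-a}$ centred at each $\bar x_i$, orthogonal coordinates $(t,\eta)\in\mathbb R^b\times\mathbb R^{n-b}$ centred at each $\bar y_j$, and smooth maps
$$x_i(s,w)=(s,\xi_i(s,w)),\qquad y_j(t,w)=(t,\eta_j(t,w)),$$
with the following properties on a set $\mathcal B=\{|s|,|t|,|w-w_0|<\delta\}$.

(a) The map $(s,t,w)\mapsto(x_i(s,w),y_j(t,w))$ is a diffeomorphism onto a neighbourhood of $(\bar x_i,\bar y_j)$, and in these coordinates $f=w$.

(b) There are positive functions $u_i,v_j$ such that
$$e^{-x_i(s,w)\cdot y_j(t,w)}=u_i(s,w)\,v_j(t,w)\,|\Delta_{ij}(s,t,w)|,\qquad \Delta_{ij}=\det\begin{pmatrix}\partial_w\xi_i\\ \partial_w\eta_j\end{pmatrix}. \tag{9}$$

(c) For fixed $w$, $\Delta_{ij}$ is a sum of at most $2^r$ products of a function of $(i,s)$ and a function of $(j,t)$.

**Proof.** Let $O_1$ and $O_2$ be unions of small disjoint balls around the $\bar x_i$ and the $\bar y_j$. Then $f:O=O_1\times O_2\to\mathbb R^r$ is a submersion. Put $M_w=O\cap f^{-1}(w)$.

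Condition on $Z\in O$. By the coarea formula, the conditional law given $f=w$ has support $M_w$ in $O$, for almost every $w\in f(O)$. By (A1) this law is a product measure, so $M_w$ is a product set for almost every $w$.

A submersion is an open map. Any two points of any $M_w$ can therefore be approximated by two points of a level set that is a product. Exchanging their second components and passing to the limit shows that *every* $M_w$ is a product set.

It follows that the tangent space of $M_{w_0}$ at $(\bar x_i,\bar y_j)$ is $L_i\times L'_j$. Here $L_i$ and $L_j'$ consist of the velocities of curves through $\bar x_i$ and $\bar y_j$ in the two factors. Since $\dim L_i+\dim L_j'=2n-r$ for all $i,j$, these dimensions are constants $a$ and $b$. Let $s$ be the coordinate along $L_i$, and $t$ the coordinate along $L_j'$.

By the inverse function theorem there are smaller balls $O_i'\ni\bar x_i$ and $O_j''\ni\bar y_j$ such that $(s,t,f)$ is a chart on each $O_i'\times O_j''$. For small $\delta$, the image of each chart contains $\mathcal B$. Write the inverse chart as $(x_{ij},y_{ij})$.

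The point $\big(x_{ij}(s,t,w),\,y_{i'j'}(s',t',w)\big)$ belongs to $M_w\cap(O_i'\times O_{j'}'')$ and has coordinates $(s,t',w)$. By injectivity of the chart, $x_{ij}$ does not depend on $(j,t)$, and $y_{ij}$ does not depend on $(i,s)$. This proves (a).

The event that $Z$ lies in one of these $m^2$ copies of $\mathcal B$ has the form required in (A1). Given this event, $(i,s)$ and $(j,t)$ are independent given $w$. The joint density of $(i,s,j,t,w)$ is proportional to $\rho(x_i,y_j)|\Delta_{ij}|$, which is continuous and positive. It therefore factorizes for almost every $w$, and by continuity for every $w$. This is (b).

Part (c) is the Laplace expansion along the first block of rows. ∎

**Lemma 3.4.** Let $x(s)$ and $y(t)$ be smooth maps from open balls into $\mathbb R^n$. Suppose $e^{-x(s)\cdot y(t)}$ is a finite sum of products of a function of $s$ and a function of $t$. Then
$$(x(s)-x(s'))\cdot(y(t)-y(t'))=0\quad\text{for all }s,s',t,t'.$$

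**Proof.** By restriction to segments, we may let $s$ range over an interval. Let $E$ be the complex span of the functions $e^{-x(\cdot)\cdot y(t)}$. Let $E'$ be the complex span of the components of the derivative $\dot x$. Both spaces are finite-dimensional.

Inside any given interval, choose a compact subinterval on which the sum of the dimensions of the restricted spaces is minimal, and restrict to it. Then no nonzero element of $E$ or $E'$ vanishes on a smaller interval. Hence $\lambda\psi\ne0$ for nonzero $\lambda\in E'$ and $\psi\in E$. By compactness, $\|\lambda\psi\|\ge c\|\lambda\|\|\psi\|$ in the supremum norm, for some $c>0$. Also $\|\dot\psi\|\le c'\|\psi\|$ on $E$. Thus the set
$$\mathcal Z=\{\lambda\in E'\mid \dot\psi=\lambda\psi\text{ for some }0\ne\psi\in E\}$$
is bounded.

The set $\mathcal Z$ is also complex algebraic. Indeed, it is defined by the vanishing of minors of the linear map $\psi\mapsto\dot\psi-\lambda\psi$, whose range lies in a fixed finite-dimensional space. A bounded complex algebraic set is finite.

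Now $-\dot x(\cdot)\cdot y(t)$ lies in $\mathcal Z$ and is continuous in $t$, so it is constant in $t$. Hence $\dot x(s)\cdot(y(t)-y(t'))=0$ for a dense set of $s$, and so for all $s$. Integration completes the proof. ∎

### B. Proofs of the Theorems

**Proof of Theorem 2.1.** Put $A^{(0)}=A$ and $S_0=W$. Finite information implies the absolute continuity required in Lemma 3.2.

At stage $r\ge1$, apply the lemma to $(A^{(r-1)},S_{r-1})$ with $\varepsilon=2^{-r}$. It gives $\Xi_r$ and $V_i^{(r)}$. Set
$$S_r=(S_{r-1},\Xi_r),\qquad A_i^{(r)}=(A_i^{(r-1)},V_i^{(r)}).$$
Each of $W,\Xi_1,\Xi_2,\dots$ can be coded as a binary sequence. At stage $r$, let $J$ consist of the first $r$ bits of each of $W,\Xi_1,\dots,\Xi_{r-1}$.

The hypotheses of the lemma persist. The $A_i^{(r-1)}$ are independent given $S_r$, and $V_i^{(r)}$ is a function of $(A_i^{(r-1)},S_r)$. So the $A_i^{(r)}$ are independent given $S_r$. Absolute continuity persists because $\Xi_r$ is independent of the past, and $V_i^{(r)}$ is uniform on a finite set and independent of $A_i^{(r-1)}$.

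Let $\Xi=(\Xi_r)_{r\ge1}$, $S=(W,\Xi)$ and $V_i=(V_i^{(r)})_{r\ge1}$. The following hold.

- The RV $\Xi$ is independent of $(A,W)$.
- By Lemma 3.2(a), the RVs $A,V_1,\dots,V_M$ are independent, and each $V_i$ is atomless.
- By Lemma 3.2(b) and the Borel–Cantelli lemma, every bit of $S$ is a.s. a limit of functions of $(A,V_1,\dots,V_M)$. So $S$ is a.s. a function of these RVs.
- The sequence $(\Xi_{r'})_{r'>r}$ is independent of $(A^{(r)},S_r)$. So the $A_i^{(r)}$ are independent given $S$, for every $r$. By a monotone class argument, so are the $(A_i,V_i)$.

Atomless standard probability spaces are isomorphic modulo null sets. Transporting each $V_i$ to $U_i$ by such an isomorphism proves the theorem. ∎

**Proof of Theorem 2.2.** Part (a) is Theorem 2.1 with $A_i=X_{i2}$ and $U_i=X_{i3}$.

Every strong realization of $(X_1,X_2)$ is a weak realization of the correlated parts, so $C_S\ge C_W$. If both private parts are present, part (a) with $Q_W=I_n$ attains equality, and (4) gives the value.

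By symmetry it remains to treat $p_{23}=0$, so that $X_2=X_{22}$. Suppose $S=f(X_1,X_2)$ is a strong realization with $I(X_{12},X_{22};S)<\infty$. Then $\nu_s=\mathbf P_{X_2|S=s}$ and $\mathbf P_{X_{12}|S=s}$ have Lebesgue densities for almost every $s$.

By conditional independence, $\nu_s$ is also the law of $X_2$ given $(X_1,S)=(x_1,s)$. For almost every $(x_1,s)$ it is therefore concentrated on
$$E=\{y\mid f(x_1,y)=s\}.$$
So $E$ has positive Lebesgue measure, and $\nu_s$ is the Gaussian law $\mathbf P_{X_2|X_1=x_1}$ conditioned on $E$. Consequently,
$$\frac{d\nu_s}{dy}=c(x_1,s)\exp\Big(x_{12}^TCy-\tfrac12y^T(I_n-D^2)^{-1}y\Big)\qquad\nu_s\text{-a.e.}$$
If $x_1$ and $x_1'$ both satisfy this for the same $s$, then $(x_{12}-x_{12}')^TCy$ is constant $\nu_s$-a.e. Since $\nu_s$ charges no hyperplane, $x_{12}=x_{12}'$.

Hence $\mathbf P_{X_{12}|S=s}$ is a point mass, a contradiction. Every strong realization, such as $S=X_1$, thus has infinite information about the correlated parts. ∎

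**Proof of Theorem 2.3(a).** Let $\rho$ be the density of $X$.

*Step 1: a countable family of open sets.* For a Lipschitz function $h:\mathbb M\to[0,1]$, put
$$e_h(\pi)=\inf_g\iint|h(\theta)-g(x)|\,\theta(dx)\,\pi(d\theta),\qquad\pi\in\mathcal R.$$
The infimum is the same over bounded continuous $g$ as over bounded measurable $g$. For continuous $g$, the double integral is continuous in $\pi$. Hence $e_h$ is upper semicontinuous.

Moreover, $e_h(\pi)=0$ if and only if $h(\Theta)$ is a.s. a function of $X$. Take a countable family of such functions $h$ that separates the points of $\mathbb M$. By (A3), the mixing laws of strong realizations form the $G_\delta$ set $\bigcap_{h,k}\{e_h<1/k\}$.

Let $\mathbb M_m\subset\mathbb M$ be the closed set of measures whose two factors each have the form $\frac1m\sum_{j=1}^m\delta_{z_j}$, with repetitions allowed. Put $\mathcal R_m=\{\pi\in\mathcal R\mid\pi(\mathbb M_m)=1\}$, which is closed in $\mathcal R$.

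The union of the $\mathcal R_m$ is dense in $\mathcal R$. Indeed, replace the two factors of $\Theta$ by independent empirical measures of $m$ samples. The resulting product has conditional mean $\Theta$, and tends to $\Theta$ a.s.

By Baire's theorem in $\mathcal R_m$, it now suffices to prove the following claim: *for $\pi\in\mathcal R_m$ and any $h$, there are $\pi_l\in\mathcal R_m$ with $\pi_l\to\pi$ and $e_h(\pi_l)\to0$.*

*Step 2: placing the masks in fine digits.* Take $(\Theta,X)$ as in (A3). Divide $[-l,l)^{p_i}$ into dyadic cubes of side $2^{-l}$. Let $A_i$ be the lower corner of the cube containing $X_i$, with $A_i=0$ if there is no such cube.

The $A_i$ are finite-valued, so the absolute continuity in Lemma 3.2 is automatic. Apply that lemma with $S=\Theta$, $J=\lfloor lh(\Theta)\rfloor/l$ and $\varepsilon=1/l$. Label the values of $V_i$ by $0,\dots,N_i-1$. With fresh $\tau_i$ uniform on $[0,1)^{p_i}$, define
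$$X_i'=A_i+2^{-l}\Big(\frac{V_i+\tau_{i,1}}{N_i},\tau_{i,2},\dots,\tau_{i,p_i}\Big).$$
By Lemma 3.2(a), $X'$ is uniform on a product of cubes given $A$. Its density $\rho^{(l)}$ therefore tends to $\rho$ in $L^1$.

Given $(\Theta,\Xi,\tau_1,\tau_2)$, each $X_i'$ is a function of $X_i$. The conditional law $\Theta'$ of $X'$ thus belongs to $\mathbb M_m$. These functions move each point of $[-l,l)^{p_i}$ by at most $\sqrt{p_i}\,2^{-l}$. Hence the distance between $\Theta'$ and $\Theta$ tends to zero in probability, and the law $\pi_l'$ of $\Theta'$ tends to $\pi$.

Finally, $X_i'$ determines $(A_i,V_i)$. So $\hat J=g_l(X')$ for some $g_l$ with values in $[0,1]$, and
$$\iint|h(\theta)-g_l(x)|\,\theta(dx)\,\pi_l'(d\theta)=\mathbf E|h(\Theta')-\hat J|\to0. \tag{10}$$

*Step 3: restoring the marginal.* Put $\lambda=\min(1,\rho/\rho^{(l)})$, with $\lambda=1$ where $\rho^{(l)}=0$. Let $c(\theta)$ be the minimum of $\lambda$ over the atoms of $\theta\in\mathbb M_m$. Then
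$$\int c(\theta)\,\theta\,\pi_l'(d\theta)\le\lambda\rho^{(l)}dx\le\rho\,dx.$$
Each atom has mass at least $m^{-2}$, so
$$\int(1-c)\,d\pi_l'\le m^2\int(1-\lambda)\rho^{(l)}dx\le m^2\|\rho-\rho^{(l)}\|_1\to0.$$
Represent the nonnegative remainder $\rho\,dx-\int c(\theta)\theta\,\pi_l'(d\theta)$ as a mixture of point masses, which belong to $\mathbb M_m$. Add this mixture to $c\,\pi_l'$.

The result is $\pi_l\in\mathcal R_m$, and its total variation distance from $\pi_l'$ tends to zero. Together with (10), this proves the claim. ∎

**Proof of Theorem 2.3(b).** The proof of (a) shows that strong realizations with mixing laws in $\bigcup_m\mathcal R_m$ are dense. It suffices to approximate such a $\pi\in\mathcal R_m$ in total variation. We store the realization in very small values of a smooth function, in the spirit of Denny's almost everywhere one-to-one functions [22].

Write $\Theta=F(X)$ with $F$ Borel. For $\pi$-almost every $\theta$, we have $F=\theta$ at all atoms of $\theta$. Choose a countable base of $\mathbb M$ consisting of balls with $\pi$-null boundaries. Then choose a compact set $\mathcal K\subset\mathbb M_m$ of such $\theta$, avoiding these boundaries, with $\pi(\mathcal K)>1-\varepsilon$.

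Let $K$ be the union of the supports of the members of $\mathcal K$. The graph of $F|_K$ is
$$\{(x,\theta)\mid\theta\in\mathcal K,\ \theta(\{x\})\ge m^{-2}\}.$$
This set is closed, and it is compact because $\mathcal K$ is tight. Hence $K$ is compact and $F|_K$ is continuous. Also $\{X\in K\}=\{\Theta\in\mathcal K\}$ a.s.

Composing $F|_K$ with the indicators of the balls gives continuous functions $F_j:K\to\{0,1\}$, $j\ge1$, which together determine $F|_K$. Each $F_j$ extends to a locally constant $\{0,1\}$-valued function on a neighbourhood $O_j$ of $K$.

Let $\chi\ge0$ be a $C^\infty$ function with zero set $K$ that tends to infinity at infinity. Choose $\infty=c_0>c_1>c_2>\cdots\to0$ such that, for $j\ge1$, the set $\{\chi\le c_j\}$ lies in $O_j$ and the set $\{\chi=c_j\}$ is Lebesgue null.

Let $u(t)=e^{-1/t}$ for $t>0$, and $u(t)=0$ otherwise. For constants $\epsilon_j,\epsilon_j'\in(0,1/3]$ define $\beta_0=1$ and
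$$\beta_j(c)=\epsilon_j\beta_{j-1}(c)\,u(c_j-c)\quad(j\ge1),\qquad \eta_j(c)=\epsilon_j'\beta_j(c)\,u(c-c_{j+1})\quad(j\ge0).$$
Thus $\beta_j>0$ exactly for $c<c_j$, and $\eta_j>0$ exactly for $c_{j+1}<c<c_j$.

Let $\sigma:\mathbb R^{p_1}\to(0,1)^{p_1}$ be a diffeomorphism, and let $e_1$ be the first unit vector of $\mathbb R^{p_1}$. Set
$$f(x_1,x_2)=\Big(\chi,\ \ e_1\sum_{j\ge1}\beta_j(\chi)F_j+\sigma(x_1)\sum_{j\ge0}\eta_j(\chi)\Big)\in\mathbb R^{1+p_1}.$$
For $j\ge1$, the $j$-th terms are smooth and supported in the compact set $\{\chi\le c_j\}$. Choose $\epsilon_j,\epsilon_j'$ successively so small that these terms have $C^j$ norm at most $2^{-j}$. Then $f\in C^\infty$.

The first component of $f$ gives $\chi$, and hence all the coefficients. In the second component, the sum of all terms after $\beta_i(\chi)F_i$ lies in $[0,\beta_i(\chi)/2]$ whenever $\beta_i(\chi)>0$. The bits $F_i$ with $\beta_i(\chi)>0$ can therefore be read off one after another. There are two cases, apart from a null set.

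- If $\chi=0$, then $f$ is an injective function of $\Theta$. On this event, $\mathbf P_{X|f(X)}=\Theta$.
- If $c_{j+1}<\chi<c_j$, then $f$ determines $F_1,\dots,F_j$, then $\sigma(x_1)$, and so $x_1$. On this event the first marginal of $\mathbf P_{X|f(X)}$ is a point mass, so the conditional law is a product.

Thus $f$ is a strong realization, and its mixing law is within $\varepsilon$ of $\pi$ in total variation. ∎

**Proof of Theorem 2.4.** Clearly (a) implies (b) and (c). We work with $Z=(X_1,CX_2)$.

*(b) implies (a).* Let $f$ be a $C^\infty$ strong realization with values in $\mathbb R^k$, $k\le n$. Put
$$\Box=\sum_{i=1}^n\partial_{x_i}\partial_{y_i}.$$
We show that
$$\Box^{n+1}(g\circ f)=0\quad\text{for every }g\in C^\infty(\mathbb R^k). \tag{11}$$
By continuity, it is enough to prove this on the dense open set where $f$ has locally constant rank $r\le n$. There Lemma 3.3 applies with $m=1$, and we drop the indices. The Jacobian $\Delta$ does not vanish on the connected set $\mathcal B$, so it has constant sign.

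Fix $w$. By (9), Lemma 3.3(c) and Lemma 3.4, the spaces
$$L_w=\mathrm{span}\{x(s,w)-x(s',w)\},\qquad L_w'=\mathrm{span}\{y(t,w)-y(t',w)\}$$
are orthogonal in $\mathbb R^n$. Their dimensions are at least $a$ and $b$, and $a+b=2n-r\ge n$. Hence $r=n$, $\dim L_w=a$ and $L_w'=L_w^\perp$.

It follows that $\xi(s,w)$ is affine in $s$ and $\eta(t,w)$ is affine in $t$. So $|\Delta|$ is a polynomial in $(s,t)$ of degree at most $n$.

For a test function $\phi$ supported in the chart,
$$\int g(f)\,\Box^{n+1}\phi\,dz=\int g(w)\Big[\iint(\Box^{n+1}\phi)\big(x(s,w),y(t,w)\big)\,|\Delta|\,ds\,dt\Big]dw.$$
For fixed $w$, choose an orthonormal basis $(e_i)$ adapted to $L_w\oplus L_w^\perp$, and write
$$\Box=\sum_i(e_i\cdot\nabla_x)(e_i\cdot\nabla_y).$$
In each summand one factor is tangent to $L_w\times L_w^\perp$. Each term of $\Box^{n+1}\phi$ therefore contains $n+1$ constant-coefficient derivatives in $(s,t)$. Integration by parts moves them onto $|\Delta|$, and the inner integral vanishes. This proves (11).

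Now let $\phi\in C_c^\infty(\mathbb R^{2n})$ be arbitrary, and put $\psi=(\Box^{n+1}\phi)/\rho$. By (11), $\mathbf E[\psi(Z)|f(Z)]=0$. In terms of the mixing law $\pi$ of $f$, this reads
$$\int\Big|\int\psi\,d\theta\Big|\,\pi(d\theta)=0.$$
Since $\psi$ is bounded and continuous, the identity passes to weak limits. Under (b) we obtain $\mathbf E[\psi(Z)|W]=0$, and hence $\mathbf E[\psi(Z)e^{\mathrm i\zeta\cdot W}]=0$ for every $\zeta\in\mathbb R^n$.

By (A2), $\mathbf E[e^{\mathrm i\zeta\cdot W}|Z=(x,y)]$ is a nonzero constant times $e^{\mathrm i\zeta\cdot(T_1x+T_2C^{-1}y)}$. As $\phi$ is arbitrary, $\Box^{n+1}$ annihilates this exponential. By (6),
$$0=\zeta^TT_1C^{-1}T_2^T\zeta=\zeta^TR(Q_W)\zeta\quad\text{for all }\zeta.$$
Therefore $R(Q_W)=0$.

*(c) implies (a).* Let $f$ be an analytic strong realization, and let $r\le2n$ be its maximal rank. The set $O$ where the rank equals $r$ is open and has full measure. Cover $O$ by countably many open sets, each mapped submersively onto an embedded analytic $r$-dimensional submanifold $N_l$.

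Call $w$ *exceptional* if it lies on two of these submanifolds, $N_l$ and $N_{l'}$, with different germs at $w$. Near such a point, the analytic equations of $N_{l'}$ do not vanish identically on $N_l$. They therefore vanish only on a null subset of $N_l$. By countable covering, the exceptional set has zero $r$-dimensional Hausdorff measure. So $f(Z)$ is a.s. not exceptional.

Put $m=16^n+1$. Given $f(Z)=w$, draw $\bar x_1,\dots,\bar x_m$ and $\bar y_1,\dots,\bar y_m$ independently from the two conditional marginals. Almost surely, every $(\bar x_i,\bar y_j)$ lies in $O\cap f^{-1}(w)$.

If the $\bar x_i$ are distinct and the $\bar y_j$ are distinct, Lemma 3.3 applies. Square (9) and use part (c) of that lemma. This shows that the matrix $[e^{-2\bar x_i\cdot\bar y_j}]$ has rank at most $4^r<m$. If a point is repeated, the matrix is singular as well. Thus the bounded continuous function
$$\Psi(\mu\otimes\nu)=\int\min\Big(1,\big|\det[e^{-2\bar x_i\cdot\bar y_j}]_{i,j\le m}\big|\Big)\,d\mu^{\otimes m}\,d\nu^{\otimes m}$$
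on $\mathbb M$ has integral zero under the mixing law of $f$. It does not depend on $f$, so under (c) it also has integral zero under $\pi_W$.

Suppose $R(Q_W)\ne0$. By (A2), the supports of the two conditional marginals given $W$ are affine subspaces whose dimensions add up to more than $n$. They therefore contain lines $x_0+su$ and $y_0+tv$ with $u\cdot v\ne0$.

Take $s,t\in\{1,\dots,m\}$. Up to positive row and column factors, the matrix in $\Psi$ becomes the nonsingular Vandermonde matrix $[e^{-2(u\cdot v)st}]$. The integrand is thus positive at a point of the support, so $\Psi>0$ holds $\pi_W$-a.e. This is a contradiction.

The last assertion of the theorem follows from Theorem 2.3(b), since $R(I_n)=(I_n-D)(I_n+D)^{-1}\ne0$. ∎

**Proof of Proposition 2.5.** Every realization of $X$ is a weak realization of the noisy tuple $X^t$. The canonical correlation coefficients of $X^t$ are $d_j/(1+t)$, so (4) gives the lower bound in (5).

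For $Q_W=I_n$, each source has conditional covariance $I_n-D$. Hence $I(X^t;W)$ equals the right side of (5).

For any weak realization $W$, with $H$ denoting differential entropy,
$$I(X^t;W)=H(X^t)-\int H\big(\theta*G(0,tI_{2n})\big)\,\pi_W(d\theta).$$
The density $q_\theta$ of the convolution is bounded by a constant $c=c(t,n)$, and is pointwise continuous in $\theta$. Fatou's lemma, applied to $q_\theta\ln(c/q_\theta)\ge0$, shows that its entropy is lower semicontinuous in $\theta$ and bounded below. Hence $I(X^t;W)$ is upper semicontinuous in $\pi_W$. Theorem 2.3(b) now gives (5).

For a linear strong realization $f$, the matrix $D$ is the cross-covariance of $\mathbf E[X_1|f]$ and $\mathbf E[X_2|f]$. So $f$ has rank at least $n$, and the conditional covariance $Q_{X|f}\le Q_X$ has at least $n$ zero eigenvalues. The least eigenvalue of $Q_X$ is $1-d_1$. Comparing ordered eigenvalues in
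$$I\big(X^t;f(X)\big)=\tfrac12\ln\frac{\det(Q_X+tI_{2n})}{\det(Q_{X|f}+tI_{2n})}$$
gives the stated bound. ∎

## IV. Concluding Remarks

This paper determines when the outside noise in a finite-information realization of a Gaussian tuple can be removed. It can be removed exactly if both sources have a private part, and not otherwise. With no private parts, it can be removed in the limit by smooth functions with $n+1$ components, but not by smooth functions with $n$ components or by analytic functions.

The results are existence theorems. The exact construction uses infinitely many digits of the private parts, and the smooth construction gives no bound on derivatives. The rate of approximation under such bounds remains to be found. The exact theorem also leaves untreated the matrices $Q_W$ for which $R(Q_W)$ is singular but nonzero.
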